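\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{How Many Ranges Must a Link Record? Localizability of Generically Moving Robot Swarms in Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article asks how little data each link can record if a swarm is to localize itself from ranges and odometry. Measurements are exact, the motion is generic, and each odometry frame has $D$ unknown degrees of freedom. In space, $D=3$, $4$ or $6$ according to whether the robots share an attitude, only the vertical, or nothing. Firstly, suppose that every link is ranged at least $2$, $3$ or $4$ times, respectively, on an otherwise arbitrary schedule. We prove that the relative frames are unique if and only if every partition of the swarm into $c\geq2$ groups is crossed by more than $D(c-1)$ ranges. These three thresholds are optimal, and the criterion extends to every dimension with an explicit threshold. Secondly, for robots with a common attitude, we give the exact convergence condition of a concurrent-learning estimator in which every link may have a data matrix of rank two. Thirdly, suppose that all links are ranged at only two common instants ($D=4$) or three ($D=6$). The swarm is then determined up to a mirror image if and only if its graph has no cut vertex and keeps two edge-disjoint spanning trees after the loss of any link.
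\end{abstract}

\def\abstractname{Note to Practitioners}
\begin{abstract}
Swarms without external positioning often start with a maneuver in which each pair of neighbors gathers enough data to align its two frames. This article shows how much of that maneuver is unnecessary when the data of different links are combined. For example, two aerial robots without an attitude reference need seven ranges. If no two link failures can disconnect the network, four ranging rounds suffice for any number of robots, and no network can do with fewer. For a given topology, the least number of rounds can be computed in polynomial time. These numbers are limits for exact data and generic motion. Accuracy under noise is not studied.
\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{elative} localization is the first task of a swarm that must form a shape without external positioning. Each robot knows its own track in its own odometry frame and measures ranges to its neighbors. From these data, the swarm has to recover the transformations between the frames.

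Two kinds of conditions are commonly used to guarantee success. The first is a \emph{rigidity} condition, which uses one instant and many links \cite{Aspnes}. The second is an \emph{excitation} condition, which uses one link and many instants. L\"u \emph{et al.} \cite{Lu} reduce the second to a finite record by concurrent learning. Two neighbors maneuver until their data matrix $S_{ij}$ has full rank, and a neighbor rule with two radii keeps each new link alive for a guaranteed time. This design raises a question. Suppose that the guaranteed time is too short for any link to localize its own two robots. When do the incomplete records localize the swarm together?

Counting equations suggests an answer, but the count can fail. All ranges that a robot takes at one instant start from the same point, so the equations are in special position even when the motion is generic. With one instant, the problem is bar-joint rigidity, where the natural count is known to be insufficient in space \cite{Survey}. Section~\ref{sec:fail} shows that the count can also fail with two instants in high dimension. We show that a short guaranteed record removes this difficulty. All results assume exact measurements and generic motion, and they are as follows.

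1) We give necessary and sufficient graph conditions for local and for unique localizability, provided that each link records at least an explicit number $s_*$ of ranges (Theorem~\ref{T1}). They hold in every dimension, for known, partly known or unknown attitudes, and for arbitrary schedules. In the plane and in space, they give the exact number of ranging rounds that each graph needs (Corollary~\ref{C1}).

2) For a common attitude and at least $s_*$ displacement records per link, we replace the rank condition of \cite{Lu} by an exact condition on the network (Theorem~\ref{T2}). In space, it allows all matrices $S_{ij}$ to be singular.

3) For spatial swarms with unknown yaw or attitude and common ranging instants, we also settle the shortest record that can fix a frame even locally (Theorem~\ref{T3}). Each link then holds only half as many ranges as its relative frame has unknowns.

Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:pre} states the model. Sections~\ref{sec:main} and~\ref{sec:flat} present the results, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes. The proofs are in the Appendix.

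\section{Related Works}\label{sec:rel}

\subsection{Localization from Ranges and Odometry}

The two-robot problem has been studied in the plane \cite{Zhou}, in space \cite{Trawny}, and with a known vertical \cite{Nguyen}. Jiang, Anderson and Hmam \cite{Jiang} explain why a generic spatial pair needs seven ranges. They treat star networks pair by pair and leave general networks for future work. Concurrent learning \cite{Chowdhary} is likewise applied link by link in \cite{Lu}, and the estimates are then merged by consensus. For swarms, Cornejo and Nagpal \cite{Cornejo} give distributed range-based algorithms. Liang \emph{et al.} \cite{Liang} give a sufficient topological condition in space when angles are measured instead of ranges.

\subsection{Rigidity of Linked Bodies}

As observed in \cite{Jiang}, a track can be viewed as a rigid body and a range as a bar. Tay \cite{Tay} proved that a generic body-bar framework in $\R^d$ is rigid exactly when its multigraph has $d(d+1)/2$ edge-disjoint spanning trees. Connelly, Jord\'an and Whiteley \cite{CJW} proved that it is globally rigid exactly when it stays rigid after the deletion of any bar; see \cite{Tanigawa} for another proof. The form of our counts comes from these theorems. However, they require the bars to have distinct ends, as does the recent symmetric version \cite{CKST}. In a swarm, this would mean that no robot ranges two neighbors from the same position.

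To our knowledge, no exact condition has been given for spatial swarms that range their neighbors simultaneously. The results below place no bound on the number of bars that share an end.

\section{Preliminaries and Problem Overview}\label{sec:pre}

\subsection{Notation}

There are $n\geq2$ robots in $\R^d$, $d\geq2$, with positions $p_i(t)$. Fix $m\in\{0,2,3,\ldots,d\}$. Let $H$ be the group of maps
\[
x\mapsto\mathrm{diag}(A,I_{d-m})\,x+b,\qquad A\in SO(m),\ b\in\R^d,
\]
and let $\bar H$ be the group obtained by allowing $A\in O(m)$. Both have dimension
\[
D=d+m(m-1)/2 .
\]
The odometry of robot $i$ reports $f_i^{-1}p_i(t)$, where the frame $f_i\in H$ is constant and unknown. The setting of \cite{Lu} is $(d,m)=(2,0)$. In space, $m=0$ means a common attitude, $m=2$ a common vertical, and $m=3$ no common direction.

The links form a connected simple graph $\G$. Link $ij$ is ranged at a finite nonempty set $T_{ij}$ of instants, and $s_{ij}=|T_{ij}|$. These sets may overlap in any way. The \emph{track} of robot $i$ is $P_i=\{p_i(t):t\in\bigcup_jT_{ij}\}$.

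For a partition $\Pa$ of the robots into classes, a \emph{cross link} joins two different classes. Let $e(\Pa)$ be the number of cross links and $s(\Pa)$ the sum of $s_{ij}$ over them. The \emph{strength} of $\G$ is
\[
\sigma(\G)=\min_{|\Pa|\geq2}\frac{e(\Pa)}{|\Pa|-1}.
\]
For an integer $k$, the graph has $k$ edge-disjoint spanning trees if and only if $\sigma(\G)\geq k$ \cite{Tutte,NW}.

\subsection{Problem Overview}

Frames $g_if_i$ explain the same data as the true frames exactly when
\begin{equation}\label{sol}
\|g_ip_i(t)-g_jp_j(t)\|=\|p_i(t)-p_j(t)\|
\end{equation}
for all links $ij$ and all $t\in T_{ij}$. We then call $g\in H^n$ a \emph{solution}. It is \emph{trivial} if all $g_i$ are equal. The swarm is \emph{localizable} if every solution is trivial, so that the data determine each frame relative to that of a seed robot. It is \emph{locally localizable} if every solution near the identity is trivial.

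\begin{assumption}\label{A1}
The motion is generic, that is, the coordinates of all sampled positions are algebraically independent over $\Q$.
\end{assumption}

This holds with probability one if the sampled positions have a joint density. It excludes robots that stand still or move exactly in parallel.

\section{Localization from Incomplete Records}\label{sec:main}

\subsection{Exact Graph Condition}

\begin{assumption}\label{A2}
Every link satisfies
\[
s_{ij}\geq s_*:=\max\{\lceil 2D/3\rceil,\ m+1\}.
\]
\end{assumption}

For $d\leq3$, this number is $s_*=\max\{2,m+1\}$. The neighbor rule of \cite{Lu} keeps a new link for a time of at least $(r_{\rm sense}-r_{\rm neigh})/(2v_{\max})$. It therefore provides $s_*$ ranges whenever this time covers $s_*$ sampling intervals.

\begin{theorem}\label{T1}
Let Assumptions~\ref{A1} and~\ref{A2} hold.

(a) The solutions form a manifold of dimension $\max_\Pa\,(D|\Pa|-s(\Pa))$. In particular, the swarm is locally localizable if and only if
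\begin{equation}\label{weak}
s(\Pa)\geq D(|\Pa|-1)\quad\text{for all }\Pa .
\end{equation}

(b) The swarm is localizable if and only if
\begin{equation}\label{strict}
s(\Pa)> D(|\Pa|-1)\quad\text{for all }\Pa\text{ with }|\Pa|\geq2 .
\end{equation}
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{PT1}.
\end{IEEEproof}

\begin{remark}
Only the number of ranges on each link matters, and not their timing. Both conditions can be tested in polynomial time by computing a weighted strength \cite{Cunningham}. If $\G$ is 3-edge-connected, then $e(\Pa)\geq3|\Pa|/2$ for $|\Pa|\geq2$, so Assumption~\ref{A2} already implies \eqref{strict}. By comparison, the vertex connectivity that guarantees uniqueness up to congruence for a static network in space is 12 \cite{Villanyi}.
\end{remark}

\subsection{Least Number of Ranging Rounds}

We say that the swarm performs $s$ \emph{rounds} if all links are ranged at the same $s$ instants. The next statement does not need Assumption~\ref{A2}.

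\begin{corollary}\label{C1}
Let $d\in\{2,3\}$ and let Assumption~\ref{A1} hold. A swarm that performs $s\geq1$ rounds is localizable if and only if
\[
s\geq\max\{2,\ m+1,\ \lfloor D/\sigma(\G)\rfloor+1\}.
\]
\end{corollary}
\begin{IEEEproof}
The proof is given in Appendix~\ref{PT2}.
\end{IEEEproof}

\begin{remark}
A large complete graph with $s_*-1$ rounds satisfies \eqref{strict}, but for $d\leq3$ it is not localizable. Hence $s_*$ cannot be lowered in Theorem~\ref{T1}(b) in these dimensions.
\end{remark}

\subsection{Concurrent Learning with Singular Data Matrices}

Let $m=0$, let robot $1$ be the seed, and put $q_i=p_i(t_0)-p_1(t_0)$. Write $u_i^k=p_i(t_{k+1})-p_i(t_k)$ and $u_{ij}^k=u_i^k-u_j^k$. As in \cite{Lu}, odometry and the ranges at $t_k$ and $t_{k+1}$ give the number $y_{ij}^k=(u_{ij}^k)^T(q_i-q_j)$ by the law of cosines. Link $ij$ stores these records for $k$ in a finite set $K_{ij}$, and its data matrix is $S_{ij}=\sum_{k\in K_{ij}}u_{ij}^k(u_{ij}^k)^T$. Keep $\hat q_1=0$, and let every other robot run the gradient iteration
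\begin{equation}\label{est}
\hat q_i^{+}=\hat q_i-\eta\sum_{j}\sum_{k\in K_{ij}}u_{ij}^k\big((u_{ij}^k)^T(\hat q_i-\hat q_j)-y_{ij}^k\big),
\end{equation}
where $j$ runs over its neighbors and $0<\eta<1/\max_i\sum_j\mathrm{tr}\,S_{ij}$.

\begin{theorem}\label{T2}
Let $m=0$, let the displacements $u_i^k$ be generic, and let $|K_{ij}|\geq\lceil2d/3\rceil$ on every link. Then \eqref{est} converges exponentially to $q$ from every initial estimate if and only if \eqref{weak} holds with $|K_{ij}|$ in place of $s_{ij}$.
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{PT2}.
\end{IEEEproof}

\begin{remark}
In space, two records per link suffice on every 3-edge-connected graph, although each $S_{ij}$ then has rank two. This estimator uses only differences of squared ranges, so two records take three rounds.
\end{remark}

\section{Localization from the Shortest Records}\label{sec:flat}

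Now let $d=3$ and $m\in\{2,3\}$, so that $D=2m$. With fewer than $m$ rounds, each frame can rotate while its track stays fixed. With more than $m$ rounds, Theorem~\ref{T1} applies. This section treats the remaining case of exactly $m$ rounds.

Here each track lies in a plane whose reflection belongs to $\bar H$, so the mirror image of the swarm always fits the data. We call the swarm \emph{localizable up to a mirror image} if, for every solution $g$, a single $h\in\bar H$ agrees with $g_i$ on $P_i$ for all $i$. Once the seed frame is fixed, there are then exactly two solutions.

\begin{theorem}\label{T3}
Let $d=3$ and $m\in\{2,3\}$. Suppose that the swarm performs $m$ rounds and that Assumption~\ref{A1} holds.

(a) It is locally localizable if and only if $\sigma(\G)\geq2$.

(b) It is localizable up to a mirror image if and only if $\sigma(\G)>2$ and $\G$ has no cut vertex.
\end{theorem}
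\begin{IEEEproof}
The proof is given in Appendices~\ref{PT3a} and~\ref{PT3b}.
\end{IEEEproof}

\begin{remark}
The condition $\sigma(\G)>2$ says that two edge-disjoint spanning trees remain after any link is deleted. It holds for every 4-edge-connected graph. If such a graph has no cut vertex and the vertical is known, one move determines all relative positions and yaw angles up to one bit for the whole swarm.
\end{remark}

\begin{remark}
For $d=m=3$, the tracks and ranges of $s$ rounds form a bar-joint framework on the Cartesian product $\G\,\square\,K_s$. Theorems~\ref{T1} and~\ref{T3} show that, for every $s\geq3$, this graph is generically rigid in $\R^3$ exactly when $s\,\sigma(\G)\geq6$. Theorem~\ref{T3}(b) characterizes the generic global rigidity of $\G\,\square\,K_3$ in $\R^3$.
\end{remark}

\section{Examples and Discussion}\label{sec:ex}

\subsection{Effect of the Topology}

Table~\ref{tab} evaluates Corollary~\ref{C1} and Theorem~\ref{T3}. Its first row is also the cost of localizing every pair separately. No entry grows with the number of robots.

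\begin{table}[!t]
\caption{Least number of rounds in space under generic motion}\label{tab}
\centering
\begin{tabular}{lccc}
\toprule
Shared reference & Attitude & Vertical & None\\
\midrule
Tree & 4 & 5 & 7\\
Cycle, $n\geq6$ & 3 & 4 & 6\\
3-edge-connected & 2 & 3 & 4\\
\midrule
4-edge-connected, no cut vertex & & & \\
(up to a mirror image) & -- & 2 & 3\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Failure of the Count for Short Records}\label{sec:fail}

The following example, modeled on the bipartite stresses of \cite{BR}, shows that Assumption~\ref{A2} does more than exclude rotations and mirror images. Take $d=13$, $m=0$, $\G=K_{8,31}$ and two rounds, and write $p_i^k=p_i(t_k)$.

By symmetry, a uniformly random spanning tree contains each link with probability $38/248$. It always has at least $|\Pa|-1$ cross links. Hence $2\sigma(\G)\geq496/38>13$, and \eqref{strict} holds.

Index the small side by $j$ and the large side by $i$. The 15 equations $\sum_j\lambda_j^k=0$ ($k=1,2$) and $\sum_{j,k}\lambda_j^kp_j^k=0$ have a nonzero solution $\lambda\in\R^{16}$. The 27 equations $\sum_i\mu_i=0$ and $\sum_i\mu_ip_i^k=0$ ($k=1,2$) have four independent solutions $\mu\in\R^{31}$. The vectors $\mu_i\lambda_j^k(p_i^k-p_j^k)$ sum to zero at each robot, so each $\mu$ gives a row dependence of the Jacobian of \eqref{sol}. Its rank is thus at most $492<13\cdot38$. By Lemma~\ref{Ltransfer}, the swarm is not even locally localizable.

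\section{Conclusion}\label{sec:con}

For exact data and generic motion, a short guaranteed record on each link reduces swarm localizability to a count over partitions. This gives the least number of ranging rounds for every graph in the plane and in space. We have not determined the best threshold for $d\geq4$, or extended Theorem~\ref{T3} to arbitrary schedules. We also give no efficient method for solving the nonlinear equations at the minimum record length, and no error bounds under noise.

\appendices
\section{Theoretical Analysis}

\subsection{Preliminary lemmas}

A \emph{bar system} consists of disjoint nonempty finite sets $P_1,\ldots,P_n$ of jointly generic points, called bodies, and of bars $xy$ joining points of different bodies. A solution $g$ must preserve all bar lengths, as in \eqref{sol}. We write $x'=g_ix$ for $x\in P_i$. A swarm is a bar system whose bodies are the tracks.

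Let $\h$ be the $D$-dimensional space of velocity fields $\xi(x)=\mathrm{diag}(W,0)x+b$ with $W$ skew of order $m$. Define $\ell_{xy}\in\h^*$ by
\[
\ell_{xy}(\xi)=(x-y)^T\xi(x)=(x-y)^T\xi(y).
\]
The Jacobian $R$ at the identity has the row $\ell_{xy}(\xi_i-\xi_j)$ for each bar with $x\in P_i$ and $y\in P_j$. A \emph{stress} $\omega$ is an element of its left kernel. Equivalently,
\begin{equation}\label{eq}
\sum_{x\in P_i}\sum_y\omega_{xy}\ell_{xy}=0\quad\text{for every body }P_i .
\end{equation}
The \emph{force} at $x$ is $F_x=\sum_y\omega_{xy}(x-y)$.

The \emph{contracted system} of a partition $\Pa$ merges each class into one body and keeps the bars of the cross links. Its kernel embeds in $\ker R$, so
\begin{equation}\label{lower}
\dim\ker R\geq D|\Pa|-s(\Pa).
\end{equation}
We also use that an element of $\bar H$ fixing $m+1$ generic points is the identity.

\begin{lemma}[{\cite[Prop.~3.3]{Connelly}}]\label{LC}
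Let $\Psi:\R^a\to\R^b$ be a polynomial map with integer coefficients, let $p$ be generic, and let $\Psi(p')=\Psi(p)$. Then there is a local diffeomorphism $\phi$ with $\phi(p')=p$ and $\Psi\circ\phi=\Psi$. In particular, $d\Psi_p$ and $d\Psi_{p'}$ have the same left kernel.
\end{lemma}

\begin{lemma}\label{Ltransfer}
Let $g\in\bar H^n$ preserve all bar lengths of a bar system, and let $\omega$ be a stress. Then
\begin{equation}\label{transfer}
\sum_y\omega_{xy}\,(y'-g_iy)=0\quad\text{for all }i\text{ and }x\in P_i .
\end{equation}
The Jacobian has the same rank at the moved points as at the original ones. The solutions in $H^n$ form a manifold of dimension $\dim\ker R$.
\end{lemma}
\begin{IEEEproof}
Let $\Pi=\mathrm{diag}(I_m,0)$. Let $\Psi$ list the squared bar lengths and, for $x,y$ in the same body, $\|\Pi(x-y)\|^2$ and $(I-\Pi)(x-y)$. Then $\Psi(p')=\Psi(p)$. A complete graph on generic points is infinitesimally rigid. So the velocities of a body that preserve its internal quantities are exactly those induced by $\h$, both at $p$ and at $p'$. At either configuration, the stresses are therefore the bar components of the left kernel of $d\Psi$. By Lemma~\ref{LC}, the two stress spaces coincide, and the ranks are equal.

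Extend $\omega$ to a vector of this common left kernel. Its equation at $x\in P_i$ has the form
\[
F_x=\sum_{y\in P_i}\lambda_{xy}\Pi(x-y)+c_x,\qquad c_x\in\ker\Pi,
\]
with the same $\lambda_{xy}$ and $c_x$ at $p$ and $p'$. Hence the force at $x'$ is the image of $F_x$ under the linear part of $g_i$. This is \eqref{transfer}.

The generic rank is the largest possible, so the rank is constant near every solution. The constant rank theorem gives the last claim.
\end{IEEEproof}

In particular, local localizability is equivalent to $\dim\ker R=D$. The next lemma adapts an argument of Hendrickson \cite{Hendrickson}.

\begin{lemma}\label{LH}
Suppose that $\dim\ker R=D$ and that $s(\Pa)=D(|\Pa|-1)$ for some $\Pa$ with $|\Pa|\geq2$. Delete one cross bar. Then the kernel has dimension $D+1$. Among the solutions of the reduced system with $g_1=\id$, the component of the identity is a circle $\Gamma$. On $\Gamma$, the change $\varphi$ in the squared length of the deleted bar changes sign at the identity, and hence has a second zero.
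\end{lemma}
\begin{IEEEproof}
The kernel dimension grows by at most one, and it does grow by \eqref{lower}. Since $D+1<2D$, the remaining bars connect the bodies. The solutions with $g_1=\id$ thus form a compact manifold, of dimension one by Lemma~\ref{Ltransfer}. Its tangent at the identity is not in $\ker R$, so $\varphi$ has nonzero derivative there.
\end{IEEEproof}

\begin{lemma}\label{LR}
Among the bars of one or two links of a generic swarm, any $D$ or fewer have linearly independent functionals $\ell_{xy}$.
\end{lemma}
\begin{IEEEproof}
Two links share at most one robot. So we can write the bars as $xa$, where each point $a$ lies on one bar and each point $x$ on at most two. As $a$ varies, $\ell_{xa}$ runs through the space $L_x=\{\xi\mapsto f^T\xi(x):f\in\R^d\}$.

For $k$ generic points, $\sum L_x$ is the annihilator of the fields vanishing at them. Its dimension is $D$ if $k\geq m$, and otherwise $d+(m-1)+\cdots+(m-k+1)\geq2k$. Thus, for $N\leq D$, the spaces attached to any $N$ bars span at least $N$ dimensions. By Rado's theorem \cite{Rado}, this condition lets us choose independent representatives, one from each space. Independence for one choice of the points $a$ implies independence for generic points.
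\end{IEEEproof}

For $g\in H$ and a point $a$, let $\beta_g(a)$ be the affine function
\[
x\mapsto\|x-ga\|^2-\|x-a\|^2 .
\]
It is zero if $ga=a$. Otherwise, it vanishes exactly on the bisector of $a$ and $ga$. It depends affinely on $a$, so $\beta_g$ is a linear map of $(a,1)\in\R^{d+1}$. Let $B_g$ be the image of this linear map.

\begin{lemma}\label{LB}
Let $g\in H$, $g\neq\id$. Its fixed set is empty or has codimension at least two, and $\dim B_g$ is even and positive. If $\dim B_g=2$, there are two possibilities. Either $g$ is a rotation about an axis of codimension two, and $B_g$ consists of the affine functions vanishing on the axis. Or $g$ is a translation, and $B_g$ consists of those with gradient parallel to it.
\end{lemma}
\begin{IEEEproof}
In suitable Cartesian coordinates, $g$ consists of nontrivial rotations $A$ of some disjoint coordinate planes $w$, and possibly a translation by $c\neq0$ along one more coordinate $z$. These contribute $2x_w^T(I-A)a_w$ and $2c(a_z-x_z)+c^2$ to $\beta_g$. Each $I-A$ is invertible. So $B_g$ is spanned by the coordinates of these planes, together with $x_z$ and $1$ if there is a translation.
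\end{IEEEproof}

\subsection{Proof of Theorem~\ref{T1}}\label{PT1}

The main step is the following statement.

\emph{Claim.} Let $g$ be a solution, and partition the robots by the value of $g_i$. Then the contracted system has no nonzero stress.

The theorem follows from the Claim. Indeed, the solution manifold is then a finite union of solution manifolds of stress-free contracted systems. By Lemma~\ref{Ltransfer}, these have dimensions $D|\Pa|-s(\Pa)$. Together with \eqref{lower}, this proves (a). A stress-free contracted system has $s(\Pa)\leq D(|\Pa|-1)$, so under \eqref{strict} every solution is trivial. If \eqref{strict} fails, then either \eqref{weak} fails or Lemma~\ref{LH} applies. Both cases give a nontrivial solution, which proves (b).

Suppose now that the Claim is false.

\emph{Step 1: a class with at most two links.} Let $C$ be a minimal set of cross links that supports a nonzero stress $\omega$ of the contracted system, and let $C$ meet $c$ classes. After one link is removed from $C$, the rows are independent. Hence
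\[
(|C|-1)\,2D/3\leq D(c-1),
\]
so $|C|<3c/2$. Some class $X$ therefore meets only one or two links of $C$. Call the ends of their bars in $X$ \emph{near}, and the other ends \emph{far}.

We may assume that the far ends are distinct. Otherwise, the two links share their far robot. They then join the same two classes and have more than $D$ bars, so they form all of $C$, and we replace $X$ by the other class.

Apply a common element of $H$ so that $g=\id$ on $X$. Let $\gamma_1,\gamma_2\neq\id$ be the values of $g$ at the far robots. They may be equal, and $\gamma_2$ is absent if there is one link. Write $\beta_j$ and $B_j$ for $\beta_{\gamma_j}$ and $B_{\gamma_j}$. Every bar $xa$ of link $j$ satisfies $\beta_j(a)(x)=0$. Call a bar of these links \emph{loaded} if $\omega$ is nonzero on it. By \eqref{eq} and Lemma~\ref{LR}, at least $D+1$ bars are loaded.

\emph{Step 2: counting conditions.} Let $\mathbb K$ be the field generated over $\Q$ by the entries of the $\gamma_j$, and let $\tau\leq2D$ be its transcendence degree. Group each near end with its one or two far ends. We say that a group \emph{satisfies $r$ conditions} if the transcendence degree of its coordinates over $\mathbb K$ is at least $r$ less than their number. The groups are disjoint and jointly generic over $\Q$. So together they satisfy at most $\tau$ conditions.

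A group satisfies at least one condition per bar. Indeed, if its near end $x$ is fixed by some $\gamma_j$, Lemma~\ref{LB} gives two conditions. Otherwise, each far end lies on the bisector of $x$ and $\gamma_j^{-1}x$. With one link, this gives $D+1\leq\tau\leq D$. So there are two links, with $N\geq2s_*$ bars in total.

At a near end $x$, the function $\sum_j\omega_{xa_j}\beta_j(a_j)$ vanishes at $x$. Its gradient is zero by \eqref{transfer}, applied to the contracted system, so it vanishes identically. Each loaded bar is therefore of one of two types.
\begin{itemize}
\item It is \emph{fixed}, meaning that $\gamma_ja_j=a_j$. This gives two conditions on $a_j$.
\item It belongs to a \emph{pair} of loaded bars $xa_1,xa_2$ for which $\beta_1(a_1)$ and $\beta_2(a_2)$ are nonzero and proportional.
\end{itemize}
In a pair, $\beta_1(a_1)\in B_1\cap B_2$ gives $\dim B_1-\dim(B_1\cap B_2)$ conditions on $a_1$. Given $a_1$, proportionality gives $\dim B_2-1$ conditions on $a_2$, and the bisector gives one condition on $x$. So a pair satisfies $b:=\dim(B_1+B_2)$ conditions.

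\emph{Step 3: three cases.}

\emph{Case 1: there is no pair, or $b\geq4$.} There are at least two conditions per loaded bar. Thus $2(D+1)\leq\tau\leq2D$, which is impossible.

\emph{Case 2: there is a pair and $b=3$.} By Lemma~\ref{LB}, both $B_j$ have dimension two, and they meet in a line. So all pairs have the same bisector $\pi$. The $\gamma_j$ are not both translations, since both would be normal to $\pi$ and then $B_1=B_2$. If $\gamma_j$ is a rotation, its axis lies in $\pi$. It follows that $m\geq2$ and that the reflection $\rho$ in $\pi$ belongs to $\bar H$.

The map $\rho\gamma_j\in\bar H$ reverses orientation and fixes the far end of every loaded bar of link $j$, of either type. So each link has at most $m$ loaded bars, and $D+1\leq2m$. Since
\[
D+1-2m=(d-m)+(m-1)(m-2)/2,
\]
this forces $d=m=2$. Then $N\geq6$, and the pair satisfies three conditions with two bars. Hence $7\leq\tau\leq6$, which is impossible.

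\emph{Case 3: there is a pair and $b=2$.} The $\gamma_j$ are rotations about one axis or parallel translations, so $\tau\leq D+1$. Hence $2s_*\leq N\leq D+1$. By the definition of $s_*$, this forces $d=D=3$, $m=0$ and $N=4$.

All four bars are loaded. Translations have no fixed points, so the bars form two pairs. Let $\omega_j^k$ be the stress of link $j$ in pair $k$, and let $v_j\neq0$ be the translation vector of $\gamma_j$. By \eqref{transfer}, $\omega_1^kv_1+\omega_2^kv_2=0$ for $k=1,2$, and so $\omega_1^1\omega_2^2=\omega_2^1\omega_1^2$. By \eqref{eq}, these four numbers form the unique linear dependence, up to scale, of four generic vectors in $\R^3$. Every nonzero quadruple is the unique dependence of some four vectors, so the generic one does not satisfy this equation. This contradiction proves the Claim. \hfill$\blacksquare$

\subsection{Proofs of Corollary~\ref{C1} and Theorem~\ref{T2}}\label{PT2}

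For $s\geq s_*$, condition \eqref{strict} reads $s\,\sigma(\G)>D$. It remains to show that $s<s_*$ never suffices. If $m=0$, then $s=1$, and any rotation of the configuration is realized by translating each robot separately. If $m\geq2$, then $s\leq m$, and each track $P_i$ is fixed by a reflection $\rho_i\in\bar H$. We can choose $\rho_2\neq\rho_1$, and then $g_i=\rho_1\rho_i$ is a nontrivial solution. This proves Corollary~\ref{C1}.

For Theorem~\ref{T2}, the estimation error obeys $\tilde q^{+}=(I-\eta L)\tilde q$, where $\tilde q_1=0$ and the symmetric matrix $L$ is given by
\[
\tilde q^TL\tilde q=\sum_{ij}\sum_{k\in K_{ij}}\big((u_i^k-u_j^k)^T(\tilde q_i-\tilde q_j)\big)^2 .
\]
Its eigenvalues lie between $0$ and $2\max_i\sum_j\mathrm{tr}\,S_{ij}<2/\eta$. So convergence from every initial estimate is equivalent to $\ker L=0$, and it is then exponential. The linear forms in the sum are the rows of $R$ for a swarm with $m=0$ whose sampled \emph{positions} are the $u_i^k$. Theorem~\ref{T1}(a) for that swarm completes the proof. \hfill$\blacksquare$

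\subsection{Proof of Theorem~\ref{T3}(a)}\label{PT3a}

From now on $d=3$, there are $m$ rounds, and $D=2m$. A field in $\h$ is determined by its values on one track.

\begin{lemma}\label{LK4}
If $\G=K_4$, there is no nonzero stress.
\end{lemma}
\begin{IEEEproof}
The matrix $R$ has $3D$ rows and $4D$ columns. So we must show that $(\xi_i)\in\ker R$ implies that all $\xi_i$ are equal. At instant $t_k$, the four robots form a tetrahedron, which moves with a rigid velocity field $\zeta_k$ of $\R^3$.

For $m=3$, we exchange the roles of robots and instants. The three tetrahedra are bodies, and the distances within the tracks join any two of them by four bars. This is the bar system of three mutually linked robots with four rounds. By Theorem~\ref{T1}(a), its kernel has dimension six. Hence $\zeta_1=\zeta_2=\zeta_3$, and all $\xi_i$ are equal.

For $m=2$, put $y_i=p_i(t_2)$ and $u_i=p_i(t_2)-p_i(t_1)$. Write $\delta(x)=\zeta_2(x)-\zeta_1(x)=\theta\times x+v$. Let $\Omega$ be the angular velocity of $\zeta_1$, and put $c=e_3\times\Omega=(c_1,c_2,0)^T$. The rate of change of $u_i$ is $\delta(y_i)+\Omega\times u_i$. It is orthogonal to $u_i$ and $e_3$, because $\xi_i\in\h$. Thus
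\[
u_i^T\delta(y_i)=0,\quad e_3^T\delta(y_i)+c^Tu_i=0,\quad i=1,\ldots,4 .
\]
These are eight linear equations in $(\theta,v,c_1,c_2)$. At the values $(y_i,u_i)=(0,e_1)$, $(0,e_2)$, $(e_1,e_2)$, $(e_3,-e_2)$, they become
\begin{gather*}
v_1=v_2=\theta_3+v_2=\theta_1-v_2=0,\\
v_3+c_1=v_3+c_2=v_3-\theta_2+c_2=v_3-c_2=0,
\end{gather*}
and have only the zero solution. The same then holds for generic values. So $\zeta_1=\zeta_2\in\h$, and all $\xi_i$ are equal.
\end{IEEEproof}

Given a partition, call a set $C$ of cross links \emph{sparse} if every nonempty set $Y$ of classes spans at most $2(|Y|-1)$ of them. Call $Y$ \emph{tight} if equality holds.

\begin{lemma}\label{LS}
For any simple graph and any partition, a sparse set $C$ supports no nonzero stress of the contracted system.
\end{lemma}
\begin{IEEEproof}
We use induction on the number of classes, the case of one class being trivial. It suffices to find one placement of the points with independent rows.

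If a class meets at most two links of $C$, every stress vanishes on them by Lemma~\ref{LR}, and we delete that class. If a proper set $Y$ with $|Y|\geq2$ is tight, merging it into one class preserves sparsity. By induction, a stress then vanishes on the links not spanned by $Y$, and hence also on those spanned by $Y$.

Otherwise, some class $X$ meets exactly three links $r_1j_1,r_2j_2,r_3j_3$, with $r_\alpha\in X$. The $j_\alpha$ lie in different classes, since no pair of classes is tight.

Suppose that two of them, say $j_1$ and $j_2$, are not linked in $C$. Deleting $X$ and adding the link $j_1j_2$ gives a sparse set $C'$, which is stress-free by induction. We use the collinear placement of the classical 1-extension \cite{TW} at every instant. Put $a_\alpha=p_{j_\alpha}(t)$, and place all $p_{r_\alpha}(t)$ at $x=(a_1+a_2)/2$. Then
\[
\ell_{xa_1}=-\ell_{xa_2}=\tfrac12\ell_{a_2a_1}.
\]
The points $x,a_1,a_3$ of all instants are jointly generic. By Lemma~\ref{LR}, the $D$ functionals $\ell_{xa_1},\ell_{xa_3}$ are independent. So \eqref{eq} at $X$ gives $\omega_{xa_3}=0$ and $\omega_{xa_1}=\omega_{xa_2}$. Assigning $\omega_{xa_1}/2$ to the bar $a_1a_2$ gives a stress on $C'$. Hence $\omega=0$.

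Finally, suppose that $j_1j_2j_3$ is a triangle in $C$. The four classes form a tight set, so these six links are all of $C$. Give $r_1,r_2,r_3$ the same track and apply Lemma~\ref{LK4}.
\end{IEEEproof}

If $\sigma(\G)\geq2$, the union of two edge-disjoint spanning trees is sparse for the partition into single robots. It gives $D(n-1)$ independent rows, so $\dim\ker R=D$. The converse follows from \eqref{lower}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{T3}(b)}\label{PT3b}

The elements of $\bar H$ that fix $P_i$ pointwise are the identity and one reflection $\rho_i$. Its plane $\pi_i$ is vertical if $m=2$.

\emph{Sufficiency.} Let $g$ be a solution. Call a link $ij$ \emph{intact} if some $h_{ij}\in\bar H$ agrees with $g_i$ on $P_i$ and with $g_j$ on $P_j$. Let $\Pa$ consist of the components of the graph of intact links, and let $\Phi$ be a spanning forest of that graph.

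\emph{Step 1: $\Pa$ has one class.} Otherwise, $e(\Pa)>2(|\Pa|-1)$, so the cross links contain a minimal non-sparse set $C$. If $C$ meets $c$ classes, it has $2c-1$ links and each of these classes meets at least three. So some class $X$ meets exactly three. By Lemma~\ref{LS}, deleting any link from $C$ leaves $D(c-1)$ independent rows. The contracted stresses on $C$ thus form an $m$-dimensional space, and their values on any one link can be prescribed freely.

We next lift these stresses to the individual robots. For each $ij\in\Phi$, add all bars between $P_i$ and $P_j$. Their lengths are preserved by $g$, and their functionals span $\h^*$. For $m=3$, this holds because the bars at each $x\in P_i$ span $L_x$. For $m=2$, a field annihilated by the four bars moves $P_j$ as a rotation about the line through $P_i$, since a tetrahedron is infinitesimally rigid. By genericity, a nonzero such rotation changes the height difference within $P_j$, which no field of $\h$ does.

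Within a class, the left sides of \eqref{eq} for its robots sum to zero. They can therefore be canceled along $\Phi$, working inward from the leaves. This gives a stress of the uncontracted system with the added bars. Inside $X$, it uses only the smallest subtree of $\Phi$ containing the ends of the three links. There are two cases.

\emph{Case 1: this subtree has more than one robot.} It has at least two leaves, so some leaf $r$ meets exactly one link $rj$ of $C$. Let $h$ be the map of the subtree link at $r$. Replacing $g_r$ by $h$ changes none of the moved points. Then \eqref{transfer} gives $\omega_{xa}(a'-ha)=0$ for each bar $xa$ of $rj$. We may take all these $\omega_{xa}$ nonzero. So $rj$ is intact, although it is a cross link.

\emph{Case 2: this subtree is one robot $r$.} Normalize $g_r=\id$. At $x\in P_r$, the three vectors $a_\alpha-x$ along the bars of $C$ form a basis. So the stresses on $C$ map injectively to the force systems $(F_x)_{x\in P_r}$ with $\sum_xF_x^T\xi(x)=0$ for all $\xi\in\h$. These systems form a space of dimension $3m-D=m$, so all of them occur.

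In particular, a given $F_x$ can be any vector parallel to $\pi_r$. For $m=3$, use opposite forces along the sides of the triangle $P_r$. For $m=2$, use two opposite forces in the vertical plane $\pi_r$.

Define a linear map $M$ by $M(a_\alpha-x)=a_\alpha'-x$. By \eqref{transfer}, $MF_x=F_x$. Hence $M=I+w\nu^T$ for some $w$, where $\nu$ is a unit normal of $\pi_r$. The bar lengths are preserved and $\nu^T(a_\alpha-x)\neq0$, so
\[
(2w+\|w\|^2\nu)^T(a_\alpha-x)=0,\qquad\alpha=1,2,3 .
\]
Thus $w=0$ or $w=-2\nu$. For a link $rj$ of $C$, each point of $P_j$ is therefore either fixed or reflected in $\pi_r$. None of these points lies in $\pi_r$, and $g_j$ preserves their distances. So the same alternative holds for all of them, and again the cross link $rj$ is intact.

Both cases are contradictory, so $\Phi$ is a spanning tree.

\emph{Step 2: all maps on $\Phi$ agree.} The maps of two tree links at a robot $r$ are equal or differ by $\rho_r$. Take a link $ij\notin\Phi$. The maps of the first and last links on its tree path differ by a product $\gamma$ of reflections $\rho_r$ of distinct interior robots. A bar $xy$ of $ij$ satisfies $\|x-\gamma y\|=\|x-y\|$, and $x,y$ are generic over the entries of $\gamma$. So this equation holds identically, and $\gamma=\id$.

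The product must be empty. Otherwise, one plane $\pi_r$ would be determined by the other tracks, although it contains the generic track $P_r$. Hence the maps are constant along the tree path of every link outside $\Phi$. Since no robot $r$ is a cut vertex, such links connect the components of $\Phi-r$. So all tree links at $r$ have the same map, and one $h$ serves the whole swarm.

\emph{Necessity.} On solutions with $g_1=\id$, define the involution $\iota(g)_i=\rho_1g_i\rho_i$. It reflects all moved points in $\pi_1$. If the swarm is localizable up to a mirror image, the only such solutions are the identity and its image under $\iota$. This excludes $\sigma(\G)<2$ by part (a).

If $r$ is a cut vertex, put $g_i=\rho_r\rho_i$ on one component of $\G-r$ and $g_i=\id$ elsewhere. This solution fixes two tracks and moves a third, so no single $h\in\bar H$ induces it.

Finally, let $\sigma(\G)=2$, and take $\Gamma$ and $\varphi$ from Lemma~\ref{LH}. The map $\iota$ acts on the solutions of the reduced system and preserves $\varphi$. The only zeros of $\varphi$ on $\Gamma$ must be the identity and its image. So $\iota$ preserves $\Gamma$, and $\varphi$ has opposite signs on the two arcs between these zeros. Then $\iota$ maps each arc to itself and exchanges its ends, so it has a fixed point.

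At this fixed point, all moved tracks lie in $\pi_1$. The fields in $\h$ that are normal to $\pi_1$ at all its points form a space of dimension $m\geq2$. Assigning them to one robot shows that the kernel of the reduced system has dimension at least $D+2$ there. By Lemmas~\ref{Ltransfer} and~\ref{LH}, this dimension is $D+1$. This contradiction completes the proof. \hfill$\blacksquare$

\end{document}
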